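# A Short Proof of the Oracle Property for Factorized Sparse Interaction Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The oracle property is the main theoretical guarantee for FHIM, the factorized interaction model of Purushotham, Min, Kuo and Ostroff. Its standard proof establishes consistency, sparsity and asymptotic normality in turn, each from its own Taylor expansion. In this paper, we give a proof with one expansion and no preliminary consistency lemma. We apply the first-order optimality inequality twice: once to set the inactive coefficients to zero, and once to place the estimator next to an explicit sample mean. Existence, consistency and normality then follow together. The argument covers fixed and diverging dimension, nonconvex losses, and every local minimizer with the stated rate. It also needs only the active block of the Fisher information to be nonsingular. This matters for FHIM, whose full information matrix is singular whenever there are two or more factors.

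**Categories and Subject Descriptors:** G.3 [Mathematics of Computing]: Probability and Statistics

**Keywords:** Oracle property; Penalized likelihood; Feature interactions; Diverging dimension

## 1. INTRODUCTION

Selecting a few relevant interactions among many features is a basic task in statistics and data mining. A selection method has the *oracle property* if it discards the irrelevant coefficients and estimates the others as well as if the true model were known. Purushotham et al. [12] state this property for their Factorization-based High-order Interaction Model (FHIM), both in fixed dimension [12, Theorems 5.2 and 5.3] and in diverging dimension [12, Theorem 5.5]. However, the FHIM objective is nonconvex, so the short proofs available for convex problems do not apply, and they use a three-stage argument instead.

In this paper, we shorten the proof by changing its order. Near the true parameter, sparsity needs only a bound on the gradient, so it can be proved first. The estimator can then be compared directly with the linear statistic that determines its limit law, and this comparison makes a separate consistency argument unnecessary.

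We make three contributions: (1) we reduce the oracle property to a deterministic proposition whose proof takes a few lines; (2) we derive the fixed- and diverging-dimension theorems of [12] from it together, using only elementary inequalities, the law of large numbers and the central limit theorem; (3) we show that the resulting theorem covers models with several factors, which the hypotheses of [12] exclude.

## 2. RELATED WORK

Oracle properties have been proved in three main ways. The first is due to Fan and Li [2], was extended to diverging dimension by Fan and Peng [4], and reaches [12] through Choi et al. [1]. It expands the objective on a sphere to obtain consistency, expands the inactive scores to obtain sparsity, and expands the active score equations to obtain normality. The sphere argument remains in current use [9]. (The diverging-dimension proofs of [12] are in an online supplement that we have not consulted; the paper describes them as analogous to the printed ones.) The second way, used by Knight and Fu [7] and Zou [16], passes to a limiting objective and invokes a convergence theorem for minimizers. These proofs are short, but the oracle argument relies on convexity and fixed dimension, and exact sparsity takes a further step. The third way solves the problem restricted to the true support and verifies that the solution solves the full problem [3, 5, 11, 14]. It reaches much higher dimensions under other assumptions, but it must analyze the restricted estimator and treat other local minimizers separately.

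Our proof borrows from this literature. The sparsity step is the mechanism of [2, Lemma 1]. Loh and Wainwright [10] use the first-order inequality to bound the distance from every stationary point to the true parameter. Hjort and Pollard [6] obtain consistency and normality together, for convex objectives, by comparison with the minimizer of a quadratic approximation. Kuchibhotla [8] advocates deterministic inequalities for smooth M-estimators, and slowly widening neighborhoods appear in Gauss and Nagler [5]. Yoshida and Yoshida [15] prove oracle properties for non-identifiable models of fixed dimension by other methods. Our contribution is the arrangement of these ideas into a proof that omits the consistency stage, the restricted estimator and the limiting objective.

Section 3 fixes notation, and Section 4 explains the main idea. Section 5 states the theorem and recovers the results of [12], and Section 6 concludes. The whole proof of the theorem is in Appendix A.

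## 3. PROBLEM FORMULATION

Let $V_i=(X_i,y_i)$, $i=1,\dots,n$, be independent copies of an observation $V$ with density $f(\cdot,\theta^*)$. In FHIM the parameter is $\theta=(\beta,\alpha_1,\dots,\alpha_K)$, with all blocks in $\mathbb R^p$, and the density depends on it through

$$\mu_\theta(x)=\beta^Tx+x^TWx,\qquad W=\sum_{k=1}^K\alpha_k\alpha_k^T. \tag{1}$$

This form is used only in Section 5.3. Elsewhere $\theta\in\mathbb R^d$ is a general parameter, and the model may depend on $n$. Given weights $\lambda_j\ge0$, also depending on $n$, the objective is $Q_n=\ell_n+\pi$, where

$$\ell_n(\theta)=-\frac1n\sum_{i=1}^n\log f(V_i,\theta),\qquad \pi(\theta)=\sum_{j=1}^d\lambda_j|\theta_j|.$$

Put

$$\mathcal A=\{j:\theta_j^*\ne0\},\quad s=|\mathcal A|,\quad a_n=\max_{j\in\mathcal A}\lambda_j,\quad b_n=\min_{j\notin\mathcal A}\lambda_j,\quad \delta_n=\sqrt{d/n},$$

with $\max\emptyset=0$ and $\min\emptyset=\infty$. A *$\sqrt{n/d}$-consistent local minimizer* is a sequence $\hat\theta_n$ that locally minimizes $Q_n$ with probability tending to one and satisfies $\|\hat\theta_n-\theta^*\|=O_P(\delta_n)$. For vectors, matrices and three-way arrays, $\|\cdot\|$ is the square root of the sum of the squared entries.

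The score, the negative Hessian, the Fisher information and its active block are

$$S=\nabla\log f(V,\theta^*),\quad H=-\nabla^2\log f(V,\theta^*),\quad I=E[SS^T],\quad J=I_{\mathcal A\mathcal A}.$$

Thus $J$ is the information of the model in which $\theta_{\mathcal A^c}=0$ is known. A bar denotes an average over the sample, so $\nabla\ell_n(\theta^*)=-\bar S$.

## 4. OUR APPROACH

In this section, we reduce the problem to a statement with no probability in it. Define the remainder $r$ by

$$\nabla\ell_n(\theta)=I(\theta-\theta^*)-\bar S+r(\theta). \tag{2}$$

If $r$ vanished and the support were known, the likelihood equations would have the solution

$$\theta^\circ_{\mathcal A}=\theta^*_{\mathcal A}+J^{-1}\bar S_{\mathcal A},\qquad\theta^\circ_{\mathcal A^c}=0. \tag{3}$$

The point $\theta^\circ$ is a sample mean, so its rate and limit law are easy to find. We compare the estimator directly with it.

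**PROPOSITION 4.1.** *Suppose $\lambda_{\min}(J)\ge c>0$. Let $B$ be a closed ball centered at $\theta^*$ and containing $\theta^\circ$. Suppose $\ell_n$ is differentiable near $B$, and that $\|\nabla\ell_n\|<b_n$ and $\|r\|\le\varepsilon$ on $B$. Then every local minimizer $\theta$ of the restriction of $Q_n$ to $B$ satisfies*

$$\theta_{\mathcal A^c}=0\qquad\text{and}\qquad\|\theta-\theta^\circ\|\le\frac{\varepsilon+\sqrt s\,a_n}{c}.$$

The proposition includes minimizers on the boundary of $B$, which is why it also yields existence. A minimizer over $B$ exists by compactness, and for a suitable ball the bound places it in the interior. Table 1 lists what is saved.

| | Three-stage proof [2, 4, 12] | This paper |
|---|---|---|
| Preliminary consistency lemma | required | none |
| Expansions of the likelihood or score | three | one |
| Fixed and diverging dimension | separate proofs | one proof |
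| Facts used about the active penalty | its derivative at the estimator | convexity and a Lipschitz bound |
| Matrix assumed nonsingular | $I$ | $J$ |

**Table 1: Ingredients of the two proofs.**

## 5. THEORETICAL PROPERTIES

In this section, we state one theorem for both asymptotic regimes and then specialize it.

**Problem Setup:** Expectations are taken under $\theta^*$, and the constants $c,C>0$ do not depend on $n$.

**(R1)** $ES=0$, $EH=I$, $\lambda_{\max}(I)\le C$ and $\lambda_{\min}(J)\ge c$.

**(R2)** On an open subset $\omega$ of the parameter space, $\log f(V,\cdot)$ almost surely has third derivatives, with $|\partial_j\partial_k\partial_l\log f(V,\theta)|\le M_{jkl}(V)$ and $EM_{jkl}<\infty$. For each fixed $R$ and all large $n$, $\omega$ contains the closed ball of radius $R\delta_n$ about $\theta^*$.

**(R3)** One of the following holds.

- *Fixed case:* $f$, $\theta^*$, $\omega$ and $M$ do not depend on $n$.
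- *Diverging case:* $d^5/n\to0$, and $E[S_j^2S_k^2]$, $E[H_{jk}^2]$ and $E[M_{jkl}^2]$ are at most $C$ for all $j,k,l$.

**LEMMA 5.1.** *Under (R1)–(R3), $\|\bar S\|=O_P(\delta_n)$. Moreover, there are numbers $\eta_n\to0$ such that*

$$E\sup_{\|\theta-\theta^*\|\le R\delta_n}\|r(\theta)\|\le\frac{R^2\eta_n}{\sqrt n}$$

*for every $R\ge1$ for which this ball lies in $\omega$.*

**THEOREM 5.2 (Oracle property).** *Assume (R1)–(R3) and $\sqrt{n/d}\,b_n\to\infty$.*

*(i) Sparsity: every $\sqrt{n/d}$-consistent local minimizer satisfies $P(\hat\theta_{n,\mathcal A^c}=0)\to1$.*

*If also $\sqrt{ns}\,a_n\to0$, then the following hold.*

*(ii) Existence: a $\sqrt{n/d}$-consistent local minimizer exists.*

*(iii) Asymptotic normality: let $m$ be fixed, and let $\mathbf A_n$ be deterministic $m\times s$ matrices with $\mathbf A_n\mathbf A_n^T\to G$. Every $\sqrt{n/d}$-consistent local minimizer satisfies*

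$$\sqrt n\,\mathbf A_nJ^{1/2}(\hat\theta_{n,\mathcal A}-\theta^*_{\mathcal A})\to_dN(0,G).$$

### 5.1 Oracle Properties in Fixed Dimension

Conditions (C1)–(C3) of [12] give the score identities, a finite positive definite $I$, and integrable bounds on the third derivatives near $\theta^*$. Since $\lambda_{\min}(J)\ge\lambda_{\min}(I)$, they imply (R1)–(R3) in the fixed case. The conditions on the weights become $\sqrt n\,b_n\to\infty$ and $\sqrt n\,a_n\to0$.

Part (i) therefore gives [12, Theorem 5.2]. Part (iii) with $\mathbf A_n=J^{-1/2}$ gives [12, Theorem 5.3]:

$$\sqrt n(\hat\theta_{n,\mathcal A}-\theta^*_{\mathcal A})\to_dN(0,J^{-1}).$$

### 5.2 Oracle Properties in Diverging Dimension

Conditions (C4)–(C6) of [12] denote the dimension $d$ by $p_n$. They restate conditions (E)–(G) of Fan and Peng [4] with two misprints, which we read as in [4].

- The Hessian moment in (C5) lacks its square. As printed, that bound already follows from (C4) and the eigenvalue bound.
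- The derivative bound in (C6) has $f_n$ in place of the $\log f_n$ that appears in [4] and in (C3).

Condition (C6) also asks for a "large" open set without defining the term. We take it to mean what (R2) says: the set contains the balls on which the standard consistency proof expands the likelihood.

With this reading, (C4)–(C6) and $p_n^5/n\to0$ imply (R1)–(R3) in the diverging case. The weight conditions of [12, Theorem 5.5] are $\sqrt{n/p_n}\,b_n\to\infty$ and $\sqrt{np_n}\,a_n\to0$, and they imply ours because $s\le p_n$. Hence Theorem 5.2 gives that theorem in full, including the existence of its estimator. No lower bound on the nonzero coefficients, such as condition (H) of [4], is needed.

### 5.3 Models with Several Factors

Requiring only $J$ to be nonsingular has a concrete benefit for FHIM.

**PROPOSITION 5.3.** *Consider model (1), with a log-density differentiable at $\theta^*$ and finite information.*

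*(i) If $K\ge2$, then $I$ is singular.*

*(ii) Fix $p$, $K$ and $\theta^*$. Let $X$ be standard normal in $\mathbb R^p$ and $y=\mu_{\theta^*}(X)+e$, where $e\sim N(0,\sigma^2)$ is independent of $X$ and $\sigma>0$ is known. If the $\alpha_k^*$ are nonzero and have disjoint supports, then (R1)–(R3) hold.*

By part (i), conditions (C2) and (C5) of [12] fail whenever there are two or more factors. By part (ii), Theorem 5.2 applies to any fixed number of disjoint interaction blocks.

## 6. CONCLUSIONS

In this paper, we proved the oracle property of FHIM from one linearization of the gradient and two applications of the first-order inequality. Proving sparsity first removes the consistency stage, and with it the need for a nonsingular full information matrix.

Two questions remain for future work: (i) whether the greedy algorithm of [12] finds a local minimizer close enough to $\theta^*$ for the theorem to apply; (ii) how far the structure of (1) allows the condition $d^5/n\to0$ to be relaxed.

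## APPENDIX

## A. PROOF OF THE ORACLE PROPERTY

We use the Lindeberg–Feller theorem in the following form [13, Proposition 2.27]. For each $n$, let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in $\mathbb R^m$, whose law may depend on $n$. If $\operatorname{Cov}(\xi_1)\to G$ and $E[\|\xi_1\|^2;\|\xi_1\|>t\sqrt n]\to0$ for every $t>0$, then $n^{-1/2}\sum_i\xi_i\to_dN(0,G)$.

**PROOF OF PROPOSITION 4.1.** Let $g=\nabla\ell_n(\theta)$ and $\theta'\in B$. A small step from $\theta$ toward $\theta'$ stays in $B$ and cannot decrease $Q_n$. Since $\pi$ is convex, dividing by the step size and letting it tend to zero gives

$$g^T(\theta-\theta')\le\pi(\theta')-\pi(\theta). \tag{4}$$

First take $j\notin\mathcal A$, and let $\theta'$ be $\theta$ with its $j$th coordinate replaced by $0=\theta_j^*$. Then $\theta'\in B$, and (4) reads $g_j\theta_j\le-\lambda_j|\theta_j|$. Since $|g_j|<b_n\le\lambda_j$, this forces $\theta_j=0$.

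Hence $\theta-\theta^*$ and $h=\theta-\theta^\circ$ are supported on $\mathcal A$, and (2) and (3) give $g_{\mathcal A}=Jh_{\mathcal A}+r(\theta)_{\mathcal A}$. Now take $\theta'=\theta^\circ$ in (4):

$$c\|h\|^2-\varepsilon\|h\|\le g^Th\le a_n\sum_{j\in\mathcal A}|h_j|\le\sqrt s\,a_n\|h\|.\qquad\square$$

**PROOF OF LEMMA 5.1.** The first claim follows from $E\|\bar S\|^2=\operatorname{tr}(I)/n\le C\delta_n^2$.

By Taylor's theorem, the $j$th coordinate of $r(\theta^*+u)$ differs from that of $(\bar H-I)u$ by at most $\frac12\sum_{k,l}\bar M_{jkl}|u_k||u_l|$. The Cauchy–Schwarz inequality gives

$$\|r(\theta^*+u)\|\le\|\bar H-I\|\,\|u\|+\|\bar M\|\,\|u\|^2. \tag{5}$$

Since $E\|\bar M\|\le E\|M\|$, the stated bound holds with

$$\eta_n=\sqrt d\;E\|\bar H-I\|+\frac{d}{\sqrt n}\,E\|M\|.$$

In the fixed case, $\eta_n\to0$ by the law of large numbers in $L^1$. In the diverging case, summing over entries gives $E\|\bar H-I\|^2\le Cd^2/n$ and $E\|M\|^2\le Cd^3$, so $\eta_n\le2\sqrt{Cd^5/n}\to0$. $\square$

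**PROOF OF THEOREM 5.2.** Let $B_n$ be the closed ball of radius $R_n\delta_n$ about $\theta^*$, where $R_n\to\infty$ so slowly that

$$B_n\subset\omega\ \text{ for large }n,\qquad R_n^2\eta_n\to0,\qquad R_n\delta_n/b_n\to0. \tag{6}$$

Such a sequence exists because all three requirements hold for every constant $R$. By Lemma 5.1 and Markov's inequality, $\varepsilon_n:=\sup_{B_n}\|r\|=o_P(n^{-1/2})$. By (3) and (2),

$$\|\theta^\circ-\theta^*\|\le\|\bar S\|/c=O_P(\delta_n),\qquad\sup_{B_n}\|\nabla\ell_n\|\le CR_n\delta_n+\|\bar S\|+\varepsilon_n=o_P(b_n).$$

So Proposition 4.1 applies to $B_n$ with probability tending to one. On that event, every local minimizer $\theta$ of $Q_n$ restricted to $B_n$ satisfies

$$\theta_{\mathcal A^c}=0,\qquad\|\theta-\theta^\circ\|\le(\varepsilon_n+\sqrt s\,a_n)/c. \tag{7}$$

*(i)* A $\sqrt{n/d}$-consistent local minimizer lies in $B_n$ with probability tending to one, because $R_n\to\infty$. It therefore satisfies (7) with probability tending to one.

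*(ii)* Now assume $\sqrt{ns}\,a_n\to0$, so that the bound in (7) is $o_P(n^{-1/2})$. Take a minimizer of $Q_n$ over the compact ball $B_n$ (the lexicographically first, for measurability). By (7), its distance from $\theta^*$ is $O_P(\delta_n)$. With probability tending to one it is therefore interior to $B_n$, and hence a local minimizer of $Q_n$.

*(iii)* The matrices $\mathbf A_n$, $J^{1/2}$ and $J^{-1/2}$ have bounded operator norms. Writing $S_i$ for the score of $V_i$, we obtain from (7) and (3)

$$\sqrt n\,\mathbf A_nJ^{1/2}(\hat\theta_{n,\mathcal A}-\theta^*_{\mathcal A})=\frac1{\sqrt n}\sum_{i=1}^n\xi_i+o_P(1),\qquad\xi_i=\mathbf A_nJ^{-1/2}(S_i)_{\mathcal A}.$$

The $\xi_i$ are i.i.d. and centered, their covariance is $\mathbf A_n\mathbf A_n^T\to G$, and $\|\xi_i\|$ is at most a constant times $\|S_i\|$. It remains to check that $E[\|S\|^2;\|S\|>t\sqrt n]\to0$ for each $t>0$. In the fixed case, this follows from dominated convergence. In the diverging case, the expectation is at most $E\|S\|^4/(t^2n)\le Cd^2/(t^2n)\to0$. $\square$

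## B. PROOF FOR SECTION 5.3

**PROOF OF PROPOSITION 5.3.** *(i)* Replacing $(\alpha_1,\alpha_2)$ by

$$(\alpha_1\cos t+\alpha_2\sin t,\ \alpha_2\cos t-\alpha_1\sin t)$$

leaves $W$ unchanged. Differentiating the log-density at $t=0$ gives $w^TS=0$ for $w=(0,\alpha_2^*,-\alpha_1^*,0,\dots,0)$, so $Iw=0$. This proves the claim unless $w=0$. In that case $\alpha_1^*=0$, and since the density is even in $\alpha_1$, the $\alpha_1$-block of $S$ vanishes. So $I$ is again singular.

*(ii)* Up to a term free of $\theta$, the log-density is the polynomial $-(y-\mu_\theta(X))^2/(2\sigma^2)$. All moments of $(X,y)$ are finite, so (R2) holds on any bounded open ball about $\theta^*$, and we are in the fixed case of (R3). With derivatives taken in $\theta$ at $\theta^*$,

$$S=e\,\nabla\mu/\sigma^2,\qquad H=(\nabla\mu\,\nabla\mu^T-e\,\nabla^2\mu)/\sigma^2.$$

Hence $ES=0$ and $EH=I=E[\nabla\mu\,\nabla\mu^T]/\sigma^2$.

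It remains to show that $J$ is positive definite. Let $w=(w_0,w_1,\dots,w_K)$ be supported on $\mathcal A$ with $w^TIw=0$. Then the polynomial

$$w^T\nabla\mu(x)=w_0^Tx+2\sum_{k=1}^K(\alpha_k^{*T}x)(w_k^Tx)$$

vanishes almost everywhere, and hence identically. Its linear part gives $w_0=0$. Restrict $x$ to the coordinates in the support of $\alpha_k^*$, which contains the support of $w_k$. By disjointness, only the product $(\alpha_k^{*T}x)(w_k^Tx)$ remains. Its first factor is a nonzero polynomial, so $w_k=0$. $\square$

## C. ADAPTIVE WEIGHTS AND CONSISTENCY RATES

Neither remark below is used in the proof of Theorem 5.2.

**Random weights.** Adaptive weights [12, 16] depend on the data. Theorem 5.2 still holds if its conditions on $a_n$ and $b_n$ hold in probability. Indeed, $\gamma_n=E\min(1,\delta_n/b_n)$ then tends to zero. Replace the last requirement in (6) by $R_n\gamma_n\to0$. Markov's inequality gives $R_n\delta_n/b_n\to0$ in probability. The rest of the proof is unchanged, because Proposition 4.1 is deterministic.

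**Rates without a condition on $b_n$.** Inequality (4) also gives the two consistency lemmas [12, Lemmas 5.1 and 5.4]. Assume (R1)–(R3) and $\lambda_{\min}(I)\ge c$. As in those lemmas, let $a_n\to0$ in the fixed case and $\sqrt n\,a_n\to0$ in the diverging case.

Put $\tau_n=\sqrt d\,(n^{-1/2}+a_n)$. The estimates in the proof of our Lemma 5.1 give $E\|\bar H-I\|\to0$ and $\tau_nE\|M\|\to0$. Choose $\rho_n$ with $\rho_n/\tau_n\to\infty$ so slowly that $\rho_nE\|M\|\to0$ and the closed ball of radius $\rho_n$ about $\theta^*$ eventually lies in $\omega$. By (5), with probability tending to one, $\|r(\theta^*+u)\|\le c\|u\|/2$ throughout this ball.

Let $\theta^*+u$ minimize $Q_n$ over the ball. Taking $\theta'=\theta^*$ in (4) gives

$$\tfrac c2\|u\|^2-\|\bar S\|\,\|u\|\le\sqrt s\,a_n\|u\|.$$

Thus $\|u\|=O_P(\tau_n)$. With probability tending to one the minimizer is interior, so it is a local minimizer of $Q_n$ with the rate stated in those lemmas.
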